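# LIMITS TO THE ACCURACY OF SADDLEPOINT GIBBS SAMPLING UNDER RECODING OF THE COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recoding the tested covariates of a generalized linear model leaves the conditional inference problem unchanged, but alters the saddlepoint Gibbs sampler used to solve it. We determine how far the accuracy of this sampler can be made uniform over codings, for replicated designs and continuous responses with bounded densities. Let $\kappa^2$ be the ratio of the second largest to the smallest eigenvalue of the asymptotic correlation matrix of the tested estimates. With $k$ saddlepoint correction terms, and a taper in a region of exponentially small probability, the equilibrium error is $O(\kappa n^{-k-1/2})$ whenever this quantity is small. For two tested parameters the bound is thus uniform over all codings. For three or more, under a skewness condition, its worst-case order as $\kappa\to\infty$ cannot be improved by any treatment of the tails, and for every $k$ there are codings whose error tends to one. For the unmodified algorithm in a three-parameter exponential regression, we find the sharp threshold at which the equilibrium ceases to exist.

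*Key words and phrases.* Collinearity, incompatible conditional distributions, Markov chain Monte Carlo, saddlepoint approximation.

## 1. Introduction

This paper asks how the answer given by a saddlepoint Gibbs sampler depends on the way the covariates are written down. Independent responses have densities

$$\exp\{\eta_jy_j-L(\eta_j)-h(y_j)\},\qquad \eta_j=z_j\beta,\quad \beta\in\mathbb R^d. \tag{1}$$

A hypothesis on $\beta_1,\dots,\beta_a$ is tested using the law $\pi_n$ of the first $a$ sufficient statistics given the others. Kolassa and Tanner (1994) simulate this law by a Gibbs sampler whose univariate conditionals are replaced by the approximation of Skovgaard (1987). For $n$ replicates of a fixed design, Kolassa (1999) gives conditions under which the chain has an equilibrium for large $n$, at total variation distance $O(1/n)$ from $\pi_n$.

An invertible linear recoding of the tested covariates changes neither the model nor the hypothesis, and has no effect on the error of the normal approximation to $\pi_n$. It does affect the speed of a Gibbs sampler [Roberts and Sahu (1997)]. One might hope that speed is all that it affects, so that Kolassa's conclusions hold uniformly over codings, if necessary after adding higher-order terms of the kind derived by Kolassa (1996). For continuous responses with bounded densities, we show that the dividing line falls between two and three tested parameters.

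First, take exponential responses with an intercept and two binary covariates coded as $M$ and $M+1$. In the design of Theorem 3.2, every Skovgaard conditional density has relative error $O(1/n)$, uniformly over the state space and over $M$. Nevertheless, when $M/n^2$ has a limit above $16200/23$, the chain converges almost surely to the boundary for large $n$ and has no equilibrium. The constant is sharp.

Second, with $k$ correction terms and a taper in the far tails, the error is $O(\kappa n^{-k-1/2})$ whenever this is small (Theorem 3.3). Here $k=1$ is Skovgaard's formula. When $a=2$, the index $\kappa$ equals one however collinear the covariates are.

Third, when $a\ge3$ and a skewness condition holds, the worst-case error over codings with $\kappa\le K_n$, where $K_n\to\infty$, is at least of order $\min(1,K_nn^{-k-1/2})$. It tends to one if $K_nn^{-k-1/2}\to\infty$ (Theorem 3.5). This holds for every $k$ and every treatment of the tails.

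General perturbation bounds multiply a one-step error by a mixing or relaxation time; see Johndrow and Mattingly (2017). The closest recent work is that of Lin, Liu and Smith (2023) and Lin, Smith and Zhao (2026), who obtain square-root bounds for Gibbs samplers on finite spaces. Our Lemma 2.1 is a systematic scan, $L^2$ analogue of Theorem 3.2 of the latter paper, and uses a projection argument in the spirit of Takabatake and Akaho (2021). Applied directly, such bounds diverge with collinearity even when $a=2$, and they do not say whether saddlepoint errors are in fact amplified. Roberts, Rosenthal and Schwartz (1998) show that a specially constructed small perturbation can make a chain transient; here the perturbation is the standard formula itself. For one fixed coding, the exponent $3/2$ is what the known central accuracy of Skovgaard's formula suggests. Our subject is the dependence on the coding. Lattice responses are not treated.

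Section 2 sets out the approximations and a perturbation lemma. Section 3 proves the three results in the order above.

## 2. Codings, inexact Gibbs steps and distribution function approximations

Throughout, $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, an integer $k\ge1$ is fixed, and
$$\varepsilon=\varepsilon_n=n^{-k-1/2}.$$
Unless stated otherwise, positive constants $c,C$ depend on neither $n$ nor the coding.

### 2.1. The model and its codings

Assume that (1) is a bounded Lebesgue density for each $\eta_j$ in an open interval. The design consists of $n$ copies of a fixed matrix $Z$ of rank $d$, and $T$ is the average of $Z^{\mathsf T}Y$ over the copies. Let $2\le a\le d$. The conditioning value of $(T_{a+1},\dots,T_d)$ is fixed. It is assumed to be the expectation under a null parameter for which all $\eta_j$ lie in the open interval. Translate so that this parameter and the corresponding mean of $T$ are zero.

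Let $\Psi$ be the cumulant generating function of one copy. For $t\in\mathbb R^a$ near zero, solve $\Psi'(\hat\beta)=(t,0)$ and put
$$I(t)=\hat\beta\cdot(t,0)-\Psi(\hat\beta),\qquad A_0(t)=-\tfrac12\log\det\Psi''(\hat\beta).$$
Choose reference coordinates in which $I''(0)$ is the identity. The saddlepoint expansion [Barndorff-Nielsen and Cox (1979)] states that, uniformly near zero, $T$ has density
$$f_n(t,0)=\Big(\frac n{2\pi}\Big)^{d/2}\exp\Big\{-nI(t)+\sum_{j=0}^kn^{-j}A_j(t)+O(n^{-k-1})\Big\},$$
with smooth functions $A_j$.

The integral of $f_n(t,0)$ outside a fixed neighborhood of zero is exponentially small. Indeed, tilting by $\beta$ writes $f_n(t,0)$ as $\exp\{n\Psi(\beta)-n\beta\cdot(t,0)\}$ times a function whose integral in $t$ is $O(n^{d-a})$, because the densities are bounded. It then suffices to take for $\beta$ small positive and negative multiples of the first $a$ coordinate vectors.

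Fix a small $r>0$. Modify $I$ and the $A_j$ outside $|t|\le8r$ so that they are smooth on $\mathbb R^a$, the $A_j$ have compact support, and the eigenvalues of $I''$ lie in $[1/2,2]$. Then
$$p_n\propto\exp\Big\{-nI+\sum_{j=0}^kn^{-j}A_j\Big\}\quad\text{satisfies}\quad\|p_n-\pi_n\|=O(n^{-k-1}). \tag{2}$$

A recoding replaces $t$ by an invertible linear image. Resampling the $u$th recoded statistic moves $t$ along a line with some unit direction $v_u$. We therefore identify a *coding* with an invertible matrix $V=(v_1,\dots,v_a)$ with unit columns. One sweep of the sampler updates along $v_1,\dots,v_a$ in turn, and its kernel is denoted by $Q$. If $\sigma_1\ge\dots\ge\sigma_a$ are the singular values of $V$, set
$$\kappa(V)=\sigma_2/\sigma_a.$$
Since $I''(0)$ is the tested block of the inverse information, $V^{\mathsf T}V$ is the asymptotic correlation matrix of the estimates of the recoded coefficients.

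### 2.2. Gibbs sampling with inexact conditionals

For a density $\rho$, write $\rho_\ell$ for its conditional law on a line $\ell$. Let $P_u$ denote conditional expectation along lines parallel to $v_u$, and let $\|\cdot\|_2$ be the norm of $L^2(\rho)$.

Ascolani, Lavenant and Zanella (2024, Corollary 3.7) prove the following. If the Hessian of $-\log\rho$ has eigenvalues in $[\lambda,\Lambda]$ with $\lambda>0$, the random scan coordinate Gibbs sampler on $\mathbb R^a$ has spectral gap at least $\lambda/(a\Lambda)$. Suppose the eigenvalues lie in $[n/3,3n]$. Applying this result in the coordinates $V^{-1}t$, and using $\sigma_1^2\le a$, gives
$$\operatorname{Var}_\rho f\le\frac{9a}{\sigma_a^2}\sum_u\|f-P_uf\|_2^2. \tag{3}$$

**LEMMA 2.1.** *Let $\rho$ satisfy (3). Suppose that each update draws from a law $q_\ell$ depending only on the line $\ell$, with $\operatorname{Var}_{\rho_\ell}(dq_\ell/d\rho_\ell)\le\zeta^2$. Put $\omega=\sigma_a^2/(18a^3)$ and $b=(8a\zeta^2/\omega)^{1/2}$, and suppose $b\le1$. Then the chain has an equilibrium within distance $b$ of $\rho$. If the initial law $\nu$ has density $f\in L^2(\rho)$, then*
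$$\|\nu Q^j-\rho\|\le(1-\omega/2)^{j/2}(\operatorname{Var}_\rho f)^{1/2}+b. \tag{4}$$
*Moreover, after any number of single updates, the probability of any set $E$ is at most $2\|f\|_2\,\rho(E)^{1/2}$.*

PROOF. A sweep maps $f_0\in L^2(\rho)$ successively to $f_u=(1+g_u)P_uf_{u-1}$, where $P_ug_u=0$ and $P_ug_u^2\le\zeta^2$. Put $d_u=\|f_{u-1}-P_uf_{u-1}\|_2$ and $e_u=\|g_uP_uf_{u-1}\|_2$. By orthogonality,
$$\|f_u\|_2^2=\|f_{u-1}\|_2^2-d_u^2+e_u^2,\qquad e_u\le\zeta\|f_{u-1}\|_2.$$
In particular $\|f_u\|_2^2\le(1+\zeta^2)^a\|f_0\|_2^2\le2\|f_0\|_2^2$. Also
$$\|f_0-P_uf_0\|_2\le\|f_0-P_uf_{u-1}\|_2\le\sum_i(d_i+e_i),$$
so (3) yields $\omega\operatorname{Var}f_0\le\sum_u(d_u^2+e_u^2)$. Updates preserve the mean, and therefore
$$\operatorname{Var}f_a\le(1-\omega)\operatorname{Var}f_0+2\sum_ue_u^2\le(1-\omega/2)\operatorname{Var}f_0+4a\zeta^2\Big(\int f_0\,d\rho\Big)^2.$$
Applied to differences of densities, this makes a sweep a contraction, which has a fixed density. Applied to densities, it gives (4) and bounds the variance of the fixed density by $b^2$. It also bounds the squared norm after any number of single updates by $2(\|f\|_2^2+1)\le4\|f\|_2^2$. The last assertion follows by the Cauchy–Schwarz inequality. □

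### 2.3. Conditional distribution function approximations of any order

Let $\tilde t$ minimize $I$ on the line through $t$ with unit direction $v$. Write $\partial_v$ for the derivative in $t$ along $v$. Skovgaard's two statistics are
$$w=\operatorname{sgn}\{v\cdot(t-\tilde t)\}\sqrt{2\{I(t)-I(\tilde t)\}},\qquad z=\frac{\partial_vI(t)\,e^{A_0(\tilde t)-A_0(t)}}{\{\partial_v^2I(\tilde t)\}^{1/2}}. \tag{5}$$
Since $|\tilde t|\le2|t|$, the modifications in Section 2.1 do not affect these quantities, or those below, when $|t|\le4r$.

Higher-order terms come from repeated integration by parts, as in Temme (1982). Use $w$ as the coordinate on the line, with primes denoting $d/dw$. Put $G_0=w/z$, so that $G_0(0)=1$. Define $G_j$ and $R_j$ for $j\le k$ by
$$\sum_{j\ge0} x^jG_j=G_0\exp\Big\{\sum_{j=1}^kx^j(A_j-\lambda_j)\Big\},\qquad R_0=\frac{1-G_0}{w},\quad R_j=\frac{R_{j-1}'-G_j}{w}. \tag{6}$$
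Here the $\lambda_j$ are constant on the line, and are chosen successively to make the numerator of $R_j$ vanish at $w=0$. All these functions are smooth in $(t,v)$. The approximation with $k$ terms is
$$F_k=\Phi(\sqrt n\,w)+n^{-1/2}\phi(\sqrt n\,w)\sum_{j<k}n^{-j}R_j.$$
Since $R_0=1/w-1/z$, Skovgaard's formula is $F_1$. Differentiation gives
$$F_k'=\sqrt n\,\phi(\sqrt n\,w)\Big\{\sum_{j\le k}n^{-j}G_j+n^{-k}wR_k\Big\}. \tag{7}$$
Now $G_0\,dw$ is proportional to $e^{A_0}$ times arc length. Dividing the braces in (7) by the first expression in (6) at $x=1/n$ shows that, on each line,
$$dF_k\propto p_n(t)\{1+n^{-k}B(t,v,1/n)\},\qquad B(t,v,0)=wR_k/G_0, \tag{8}$$
where $B$ is smooth in all its arguments and even in $v$.

Far from the origin $F_k$ need not be monotone, and a program must make some provision for this. We allow any provision.

**DEFINITION 2.2.** An *implementation* of $F_k$ is a family of kernels, indexed by $n$ and $v$, that move $t$ along the line in direction $v$ and have the following property. Uniformly in $v$ and $|t|\le r$, the law of the new point is within total variation distance $Ce^{-cn}$ of $dF_k$ restricted to the ball of radius $4r$.

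This restricted measure has mass $1-O(e^{-cn})$, because $I\le r^2$ on the smaller ball and $I\ge4r^2$ outside the larger one. Hence direct inversion of $F_k$, when it is a distribution function, is an implementation. A kernel defined only on the sample space is extended to $\mathbb R^a$ by leaving other points fixed.

Let $\chi$ be a smooth compactly supported function equal to one on $|t|\le4r$, and for large $n$ put
$$h_n(t,v)=\log\{1+n^{-k}\chi(t)B(t,v,1/n)\}.$$
The *tapered implementation* draws from the density proportional to $p_ne^{h_n(\cdot,v)}$ on the line. It satisfies Definition 2.2 by (8), and the same rule is used for all codings.

## 3. The recoded chain

### 3.1. Existence of an equilibrium in an exponential regression

Take three groups of exponential responses, of sizes $n$, $2n$ and $3n$, with covariate rows
$$(M,M,1),\qquad(M+1,M,1),\qquad(M+1,M+1,1),\qquad M\ge1. \tag{9}$$
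The null hypothesis is that all means equal one, so $a=d=3$. Different values of $M$ are codings of one problem. In this subsection $F_1$ is inverted directly, with no taper and no modification of $I$ or $A_0$.

Describe the state by the group totals $y\in(0,\infty)^3$, and put $\theta=1/M$. The three updates hold fixed, respectively,
$$(y_1+y_2,\ y_3),\qquad(y_2+y_3,\ y_1),\qquad(y_1+(1+\theta)y_3,\ y_2).$$
Let $s_u$ be the first member of the $u$th pair at the time of update $u$. A sweep then has the form
$$(y_1,y_2)\leftarrow s_1(X_1,1-X_1),\quad(y_2,y_3)\leftarrow s_2(X_2,1-X_2),\quad(y_3,y_1)\leftarrow s_3\Big(\frac{X_3}{1+\theta},1-X_3\Big).$$
The exact conditional density of each $X_u$ is proportional to
$$x^{Np-1}(1-x)^{Nq-1}e^{N\tau x},\qquad q=1-p, \tag{10}$$
with $(N,p)=(3n,\frac13)$, $(5n,\frac25)$ and $(4n,\frac34)$. The tilt $\tau$ is zero in the first two updates, and $N\tau=\theta s_3/(1+\theta)$ in the third. Skovgaard's approximation is obtained from (5) with $N$ in place of $n$,
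$$I=-p\log x-q\log(1-x)-\tau x,\qquad A_0=-\log\{x(1-x)\}.$$

**LEMMA 3.1.** *Fix $p\in(0,1)$. For large $N$, Skovgaard's approximation to (10) is a distribution function. Its density is $1+O(1/N)$ times the exact one, uniformly in $x$ and $\tau$. If $m$ is either its mean at $\tau=0$ or the infimum of its means over $\tau\ge0$, then*
$$\log\frac m{1-m}=\log\frac pq+\frac{(q-p)(1+23pq)}{540\,p^2q^2N^2}+o(N^{-2}). \tag{11}$$

PROOF. The formula tends to 0 and 1 at the endpoints. Its derivative is proportional to (10) times $1+\Gamma/N$, where
$$\Gamma=\frac zw\frac d{dw}\Big(\frac1w-\frac1z\Big).$$
For the first two assertions it suffices to bound $\Gamma$ uniformly.

Let $\xi$ minimize $I$, put $\bar\xi=1-\xi$, and write $x=\xi+\xi\bar\xi s$. With $g(u)=u-\log(1+u)$, direct calculation gives
$$J(s):=\tfrac12w^2=p\,g(\bar\xi s)+q\,g(-\xi s),\qquad z=\frac{sD}{(p\bar\xi^2+q\xi^2)^{1/2}},\qquad D=p\bar\xi(1-x)+q\xi x,$$
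and
$$\Gamma=-\frac z{w^3}+\frac1{s\,dJ/ds}+\frac{(q\xi-p\bar\xi)\,x(1-x)}{sD^2}. \tag{12}$$
On the compact set $|s|\le\frac12$, $0\le\xi\le1$, the functions $w/s$, $z/s$ and $dw/ds$ are smooth and positive, and agree at $s=0$. So $\Gamma$ is smooth and bounded there.

For $|s|\ge\frac12$, convexity gives $s\,dJ/ds\ge J\ge c|s|$, while $|z|\le C|s|$. This bounds the first two terms of (12). For the third, assume by symmetry that $\xi\le\frac12$. If $x\le\frac34$, then $D\ge p/8$. If $x>\frac34$, the inequality $D^2\ge4pq\,\xi\bar\xi\,x(1-x)$ bounds the term by $1/\{4pq(x-\xi)\}\le1/(pq)$. Thus $\Gamma$ is bounded.

Now let $\tau=0$ and $\varsigma=(p-q)/\sqrt{pq}$. Then $z=(x-p)/\sqrt{pq}$, and
$$\frac{w^2}{z^2}=1+\tfrac23\varsigma z+\tfrac12(\varsigma^2+1)z^2+\tfrac25(\varsigma^3+2\varsigma)z^3+O(z^4).$$
It follows that
$$\Gamma=-\frac z{w^3}+\frac1{z^2}-\frac\varsigma z-1=-\frac{\varsigma^2+3}{12}-\frac{\varsigma^3+27\varsigma}{540}\,z+O(z^2).$$
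In terms of moments under (10), the approximate mean is
$$E_\tau X+\frac{\operatorname{Cov}_\tau(X,\Gamma)}{N+E_\tau\Gamma}.$$
By Laplace's method, $N\operatorname{Cov}_\tau(X,\Gamma)\to-\sqrt{pq}\,(\varsigma^3+27\varsigma)/540$ as $N\to\infty$ and $\tau\to0$ jointly. Since $E_0X=p$, this gives (11) at $\tau=0$.

Finally, $E_\tau X$ increases with $\tau$. So nonnegative tilts tending to zero cannot lower the approximate mean by more than $o(N^{-2})$. Tilts bounded away from zero keep it above $p+c$ for large $N$. Hence the infimum also satisfies (11). □

**THEOREM 3.2.** *In the model (9), suppose that $M/n^2\to\alpha\in(0,\infty]$, and let $\alpha_*=16200/23$.*

(a) *If $\alpha>\alpha_*$, then for all large $n$ the Skovgaard chain converges almost surely to $y=0$ from every starting point. It has no equilibrium distribution.*

(b) *If $\alpha<\alpha_*$, then for all large $n$ it has an equilibrium distribution.*

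PROOF. Let $m_1,m_2$ be the means of $X_1,X_2$. Let $m_3$ be the infimum of the means of $X_3$ over $\tau\ge0$ in case (a), and its mean at $\tau=0$ in case (b). Write $\bar m_u=1-m_u$ and $\Omega=\prod_u m_u/\bar m_u$. The exact odds $\frac12,\frac23,3$ have product one, so (11) gives
$$n^2\log\Omega\to\frac1{540}\Big(\frac{55}{12}+\frac{163}{180}-\frac{85}{18}\Big)=\frac1{\alpha_*}. \tag{13}$$

For $0<b<1$ put $H=y_1+y_2+(1+b\theta)y_3$, and let $H^+$ be its value one sweep later. In terms of the state at the start of the sweep,
$$s_1=y_1+y_2,\qquad s_2=(1-X_1)s_1+y_3,\qquad s_3=X_1s_1+(1+\theta)(1-X_2)s_2,$$
and
$$H^+-H=\theta\Big\{(1-X_2)s_2-by_3-\frac{1-b}{1+\theta}X_3s_3\Big\}. \tag{14}$$
If $X_3$ is replaced by a constant $m$, the expectation of (14) is $\theta\{c_1(y_1+y_2)+c_2y_3\}$, where
$$c_1=\bar m_1\psi-\frac{(1-b)m_1m}{1+\theta},\qquad c_2=\psi-b,\qquad\psi=\bar m_2\{1-(1-b)m\}. \tag{15}$$
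Take $m=m_3$. Then $c_2$ decreases in $b$, with slope tending to $-11/20$. It vanishes at $b_0=\bar m_2\bar m_3/(1-\bar m_2m_3)$, which tends to $3/11$. At $b=b_0$,
$$c_1=\bar m_1b_0\Big(1-\frac\Omega{1+\theta}\Big). \tag{16}$$

(a) By (13), $\Omega>1+\theta$ for large $n$. Taking $b$ slightly above $b_0$ makes $c_1$ and $c_2$ both negative. Since $E(X_3\mid X_1,X_2)\ge m_3$, we obtain $EH^+\le\lambda H$ at every state, for some $\lambda<1$ depending on $n$ and $M$. The successive values of $H$ therefore have finite expected sum, and tend to zero almost surely. This excludes an invariant probability on $(0,\infty)^3$.

(b) Now (16) lies between $c\theta$ and $C\theta$. Take $b=b_0-c'\theta$ with $c'$ a small constant. Then $c_1$ and $c_2$ both lie between positive multiples of $\theta$. Put $U=H^+/H-1$, so that $|U|\le C\theta$, and fix a large $n$.

As $H\to0$, the law of $(X_1,X_2,X_3)$ tends in total variation to that of three independent untilted draws, uniformly in $y/H$. Under that law, (14) gives $c\theta^2\le EU\le C\theta^2$ and $\operatorname{Var}U\le C\theta^2/n$. Hence $E\log(1+U)\ge EU-EU^2$ is positive and bounded away from zero for small $H$.

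As $H\to\infty$, we have $s_3\ge(1-X_1)(1-X_2)(y_1+y_2+y_3)\to\infty$ in probability, so $X_3\to1$ in probability by Lemma 3.1. With $m=1$, the coefficients (15) are close to $-2/15$ and $-6/55$. Hence $E\log(1+U)\le EU$ is negative and bounded away from zero for large $H$.

Thus $|\log H|$ has bounded increments, and uniformly negative drift outside a bounded interval. Summing the drift shows that the expected fraction of time spent in that interval stays bounded away from zero. From any such state, all three $X_u$ fall in $[\frac14,\frac34]$ with probability bounded below, and the next state then lies in a fixed compact subset of $(0,\infty)^3$. The chain is Feller. A Feller chain without an invariant probability has Cesàro averages tending to zero on every compact set [Meyn and Tweedie (1993), Theorem 12.1.2]. So an invariant probability exists. □

The mechanism is visible in (13). The three approximate odds do not multiply to one, so mass circulates around the three groups, and the third update loses a fraction of whatever passes from group 1 to group 3. The theorem does not conflict with results for fixed $M$ and $n\to\infty$. It shows that the sample size those results require cannot be bounded in terms of the model and the hypothesis alone.

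### 3.2. An upper bound, uniform for two parameters

We return to the general model of Section 2.1. The proof compares the chain with a density for which its first update is exact. When the directions are nearly parallel, the other updates are then nearly exact too, and this offsets the slow mixing.

**THEOREM 3.3.** *Under the assumptions of Section 2.1, there are $c,C,n_0$ such that the following hold for all $n\ge n_0$ and all codings with $\kappa(V)\varepsilon_n\le c$.*

(a) *The tapered chain has a unique equilibrium $\mu_n$, and $\|\mu_n-\pi_n\|\le C\kappa(V)\varepsilon_n$.*

(b) *For any implementation, with constants that may depend on it, $\|\pi_nQ^j-\pi_n\|\le C\kappa(V)\varepsilon_n$ for all $j\le e^{cn}$.*

*In particular, if $a=2$, both bounds are $Cn^{-k-1/2}$ simultaneously for all codings.*

PROOF. Let $\rho\propto p_ne^{h_n(\cdot,v_1)}$. For large $n$ the Hessian of $-\log\rho$ has eigenvalues in $[n/3,3n]$, so (3) holds. By strong log-concavity, $\rho$ and its conditionals on lines have variance at most $3/n$ in each direction. Consequently, reweighting any of these laws by $e^g$, where $|g|\le1$, produces a density ratio with variance at most $C\sup|\nabla g|^2/n$. Taking $g=-h_n(\cdot,v_1)$ and using (2) gives $\|\rho-\pi_n\|\le C\varepsilon$.

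Choose the signs of the $v_u$ so that $v_u\cdot v_1\ge0$. For $u>1$, the smaller singular value of the matrix $(v_1,v_u)$ is $|v_u-v_1|/\sqrt2$. By interlacing it is at most $\sigma_2$. Update $u$ draws from $\rho_\ell$ reweighted by $e^g$, where
$$g=h_n(\cdot,v_u)-h_n(\cdot,v_1),\qquad\sup|\nabla g|\le Cn^{-k}|v_u-v_1|\le Cn^{-k}\sigma_2.$$
So Lemma 2.1 applies with $\zeta=C\varepsilon\sigma_2$, and hence with $b\le C\varepsilon\sigma_2/\sigma_a$. The equilibrium is unique because a sweep has an everywhere positive transition density. This proves (a).

For (b), start the tapered chain from $\rho$. By (4), its law after each sweep is within $b$ of $\rho$. By the last assertion of Lemma 2.1, each intermediate state lies outside $|t|\le r$ with probability at most $Ce^{-c'n}$, for some $c'>0$. By Definition 2.2, the given implementation can therefore be coupled to agree with it for $j$ sweeps, except with probability $Cje^{-c'n}$, after decreasing $c'$ if necessary. Take $c<c'$. Replacing the initial law $\rho$ by $\pi_n$ costs at most $C\varepsilon$. □

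### 3.3. A matching lower bound for three or more parameters

Let $S(v)=\partial_v^3I(0)$. For unit $v$, this is minus the standardized third cumulant of the corresponding efficient score from one copy of the design. The skewness condition is

$$S\text{ does not agree with a linear function on the unit sphere.} \tag{17}$$

For example, test the equality of $a+1$ groups of equal size, conditionally on the grand total. Then $S(v)$ is a nonzero constant times the skewness of the response times $\sum v_j^3$, on the subspace $\sum v_j=0$. The cubic $\sum v_j^3$ vanishes at the pairwise contrasts, which span this subspace, but not at $(2,-1,-1,0,\dots,0)$. So (17) holds whenever the fitted null distribution has nonzero skewness.

By (8), the leading error of an update near the origin is an exponential tilt along its line, with slope $n^{-k}\delta(v)$, where
$$\delta(v)=\partial_vB(0,v,0).$$
Equivalently, $\delta(v)$ is $R_k(0)$ computed on the line through the origin with direction $v$.

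**LEMMA 3.4.** *On the unit sphere,*
$$\delta(v)=\gamma_k\{S(v)/6\}^{2k+1}+\text{a polynomial in $v$ of degree less than }6k+3,$$
*where $\gamma_k>0$ depends only on $k$. Under (17), there is a great circle on which $\delta$ is not linear.*

PROOF. If the term $j=k$ is added to $F_k$, the last term in (7) becomes $n^{-k-1}R_k'$. Hence, on the line $t=xv/\sqrt n$, the conditional law of $p_n$ satisfies
$$P(x<0)=\frac12+(2\pi n)^{-1/2}\sum_{j\le k}n^{-j}R_j(0)+O(n^{-k-1}). \tag{18}$$

We compute the same probability by Laplace's method. Up to normalization, the density of $x$ has the asymptotic expansion $\phi(x)\exp\{\sum_{i\ge1}n^{-i/2}\Pi_i(xv)\}$. Here $\Pi_i$ is a polynomial on $\mathbb R^a$ of degree at most $i+2$, and the cubic part of $\Pi_1$ is $-S/6$. The coefficient of $n^{-i/2}$ in $P(x<0)$ is therefore a polynomial in $v$ of degree at most $3i$. Because $i+2<3i$ for $i\ge2$, its part of degree $3i$ is found by keeping only $\exp(-\varrho x^3)$, where $\varrho=S(v)/(6\sqrt n)$. Termwise integration gives the formal series
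$$\frac12+\frac\varrho{\sqrt{2\pi}}\,\frac{\sum_jg_j\varrho^{2j}}{\sum_jf_j\varrho^{2j}},\qquad f_j=\frac{(6j-1)!!}{(2j)!},\quad g_j=\frac{2^{3j+1}(3j+1)!}{(2j+1)!}.$$
Comparison with (18) proves the formula for $\delta$, with the $\gamma_j$ determined by $g_j=\sum_{i\le j}\gamma_if_{j-i}$. For instance, $\gamma_0=2$ and $\gamma_1=49$.

Positivity follows by a ratio argument of the type due to Kaluza (1928). For $j\ge1$,
$$\frac{f_j}{f_{j-1}}=54j-54+\frac{15}{2j}<54j-27<\frac{12(9j^2-1)}{2j+1}=\frac{g_j}{g_{j-1}},$$
and the left side increases with $j$. If $\gamma_0,\dots,\gamma_{j-1}$ are positive, then
$$\sum_{i<j}\gamma_if_{j-i}\le\frac{f_j}{f_{j-1}}\sum_{i<j}\gamma_if_{j-1-i}=\frac{f_j}{f_{j-1}}\,g_{j-1}<g_j,$$
so $\gamma_j>0$.

If $S$ were linear on every great circle, $S(v)/|v|^2$ would be linear on every plane and hence on $\mathbb R^a$, contrary to (17). So on some great circle $S$ has a nonzero third harmonic. There $\delta$ has a nonzero harmonic of order $6k+3$, which no polynomial of lower degree can cancel. □

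**THEOREM 3.5.** *In the setting of Section 2.1, suppose that $a\ge3$ and that (17) holds. There is $c_0>0$, depending only on the model and $k$, with the following property. For every implementation of $F_k$ and every sequence $K_n\to\infty$, there are codings with $\kappa(V_n)\le K_n$ for large $n$ such that any equilibrium distributions $\mu_n$ satisfy*
$$\|\mu_n-\pi_n\|\ge\{1-o(1)\}\{2\Phi(c_0K_nn^{-k-1/2})-1\}.$$

PROOF. Suppose first that $K_n\varepsilon$ is bounded. Constants in the proof may depend on this bound.

*The coding.* By Lemma 3.4, there are an orthonormal basis $e_1,\dots,e_a$ and a unit vector $v_*=x_1e_1+x_2e_2$ for which
$$\Delta=\delta(v_*)-x_1\delta(e_1)-x_2\delta(e_2)\ne0.$$
Put $\theta=\sqrt2/K_n$, and take
$$v_3=\sqrt{1-\theta^2}\,v_*+\theta e_3,\qquad v_u=e_u\quad(u\ne3).$$
The eigenvalues of $V^{\mathsf T}V$ are $1$ and $1\pm\sqrt{1-\theta^2}$. Thus $\sigma_2=1$ and $\sigma_a^2\ge\theta^2/2$, so $\kappa(V)\le K_n$.

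Let $m\in\mathbb R^a$ solve $m\cdot v_u=\delta(v_u)$ for all $u$. Its coordinates other than the third are fixed, while $\theta m_3\to\Delta$. Hence $|m|\sim2c_0K_n$, where $c_0=|\Delta|/\sqrt8$. Define
$$\rho(t)\propto p_n(t)\exp(n^{-k}m\cdot t).$$

Under $p_n$, the variable $X=\sqrt n\,m\cdot t/|m|$ is asymptotically standard normal, with uniformly sub-Gaussian tails. Also $\rho/p_n=e^{sX}/Ee^{sX}$, where $s=\varepsilon|m|$ is bounded. It follows that $p_n/\rho$ is bounded in $L^2(\rho)$, and that
$$\|\rho-p_n\|\sim2\Phi(s/2)-1\sim2\Phi(c_0K_n\varepsilon)-1. \tag{19}$$
To verify (19), pass to subsequences on which $s$ converges; when the limit is zero, both sides are asymptotic to $s/\sqrt{2\pi}$.

The Hessian of $-\log\rho$ has eigenvalues in $[n/3,3n]$, and its mode is $O(n^{-1/2})$. Hence the ball $\mathcal B=\{|t|\le n^{-1/4}\}$ satisfies $\rho(\mathcal B^c)\le Ce^{-c\sqrt n}$.

*An auxiliary chain.* Let $\ell$ be a line with direction $v=v_u$ that meets $\mathcal B$. The tapered update on $\ell$ is $\rho_\ell$ reweighted by $e^g$, where $g(t)=h_n(t,v)-n^{-k}m\cdot t$. By the choice of $m$,
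$$|\partial_vg(t)|\le Cn^{-k}\min(1,\,|t|+1/n).$$
The mode $t_*$ of $\rho_\ell$ satisfies $|t_*|\le Cn^{-1/4}$. Writing $t=t_*+xv/\sqrt n$, we obtain
$$|g(t)-g(t_*)|\le C\varepsilon\min\{|x|,\ n^{-1/4}(1+x^2)\}.$$
Under $\rho_\ell$ the density of $x$ is at most $Ce^{-x^2/6}$. So the density ratio of the tapered update to $\rho_\ell$ has variance at most $C\varepsilon^2n^{-1/2}$.

Consider the chain that uses the tapered update on lines meeting $\mathcal B$, and uses $\rho_\ell$ on all other lines. Lemma 2.1 applies to it with
$$\omega\ge cK_n^{-2}\ge c\varepsilon^2,\qquad b=O(K_n\varepsilon n^{-1/4}).$$

Let $J=\lceil\exp(n^{1/4})\rceil$, and let the initial law $\nu$ satisfy $\|d\nu/d\rho\|_2\le\varepsilon^{-2}$. By the last assertion of Lemma 2.1 and Definition 2.2, the auxiliary chain and the given implementation can be coupled to agree for $J$ sweeps, except with probability
$$CJ\big(\varepsilon^{-2}e^{-c\sqrt n}+e^{-cn}\big)=o(\varepsilon^2).$$
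The average over $j<J$ of the first term on the right of (4) is at most $C\varepsilon^{-2}/(\omega J)=o(\varepsilon^2)$. So for large $n$, the sweep kernel $Q$ of the given implementation satisfies
$$\frac1J\sum_{j<J}\nu Q^j(E)\le\rho(E)+b+\varepsilon^2 \tag{20}$$
for every such $\nu$ and every Borel set $E$.

*Passage to an arbitrary equilibrium.* Take $E=\{p_n>\rho\}$, and put
$$D=\Big\{t:\frac1J\sum_{j<J}Q^j(t,E)>\rho(E)+b+\varepsilon^2\Big\}.$$
If $\rho(D)\ge\varepsilon^4$, then $\nu=\rho(\cdot\mid D)$ contradicts (20). Thus $\rho(D)<\varepsilon^4$, and $p_n(D)\le C\varepsilon^2$ by the Cauchy–Schwarz inequality.

Run the chain from an equilibrium $\mu_n$. Its expected number of visits to $E\setminus D$ before time $J$ is $J\mu_n(E\setminus D)$. By the strong Markov property at the first visit, this number is at most $J\{\rho(E)+b+\varepsilon^2\}$. Consequently
$$\|\mu_n-p_n\|\ge p_n(E\setminus D)-\mu_n(E\setminus D)\ge\|p_n-\rho\|-b-C\varepsilon^2.$$
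The last two terms, and the error in (2), are $o(K_n\varepsilon)$. With (19), this proves the theorem when $K_n\varepsilon$ is bounded.

For general $K_n$, apply this case to $\min(K_n,\tau/\varepsilon_n)$ for each fixed $\tau$. By a diagonal argument, the conclusion persists when $\tau=\tau_n\to\infty$ sufficiently slowly. Finally, $2\Phi\{c_0\min(K_n\varepsilon_n,\tau_n)\}-1\sim2\Phi(c_0K_n\varepsilon_n)-1$. □

Define the *error* of a coding as the infimum of $\|\mu-\pi_n\|$ over its equilibria $\mu$, or as one if there are none. Theorems 3.3 and 3.5 give the following.

**COROLLARY 3.6.** *Under the assumptions of Section 2.1, fix any $k\ge1$.*

(a) *If $a=2$, the supremum of the error of the tapered implementation over all codings is $O(n^{-k-1/2})$.*

(b) *If $a\ge3$ and (17) holds, the supremum over all codings tends to one for every implementation. If $K_n\to\infty$, the supremum over codings with $\kappa\le K_n$ has exact order $\min(1,K_nn^{-k-1/2})$ for the tapered implementation, and no implementation attains a smaller order.*

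In case (b), each additional saddlepoint term multiplies the tolerable value of $\kappa$ by $n$, and no finite number of terms makes the algorithm accurate in every coding.
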